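# On the Number of Spurious Memories for Arbitrary Nearly Complete Sets of Walsh Vectors

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Suppose that the outer-product method stores any $n-k$ rows of the Sylvester–Hadamard matrix of order $n$, where $n$ is large and $1\le k\le n/(\ln n)^6$. It is shown that the resulting Hopfield network has $2^n(k/n)^{k/2}(\ln n)^{O(k)}$ stable states, whichever rows are chosen. In the same range, any $k$ prescribed Fourier coefficients vanish simultaneously for at least $2^{\,n-O(k\ln n)}$ Boolean functions of $\log_2 n$ variables.**

## I. Introduction

We study Hopfield's model [11] with zero thresholds. A network of order $n$ is given by a symmetric $n\times n$ matrix $W$, and its states are the vectors $x\in\{1,-1\}^n$. An update of node $i$ replaces $x_i$ by $\operatorname{sgn}((Wx)_i)$, where $\operatorname{sgn}(0)=1$. A state is *stable* if no update changes it.

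The outer-product method stores $V_1,\dots,V_s\in\{1,-1\}^n$ by taking
$$W=\sum_{j=1}^s\left(V_jV_j^T-I_n\right).$$
If the $V_j$ are orthogonal and $s<n$, they are all stable. Any other stable state is *spurious*.

Bruck and Roychowdhury [2] exhibited orthogonal sets with exponentially many spurious memories, and suggested that their examples reflect a general phenomenon. Write $s=n-k$. For $k\le3$ they counted the sign vectors in the span of the stored vectors, all of which are stable. Their method stops at $k=4$. They therefore turned to $n=2^t$ and to the rows of the Sylvester matrix, which we call *Walsh vectors*. These are the monomials in $t$ Boolean variables, and the sign vectors in the span are the Boolean functions whose spectrum avoids the $k$ omitted monomials. They treated one choice, in which the constant and linear monomials are omitted.

Our aim is to treat every choice of omitted Walsh vectors, with $k$ almost as large as $n$. We prove three results.

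1) For any $n-k$ orthogonal sign vectors, $1\le k<n$, there are at most $2^n(2000k/n)^{k/2}$ stable states.

2) For any $n-k$ Walsh vectors, with $n$ large and $1\le k\le n/(\ln n)^6$,
$$\log_2(\text{number of stable states})=n-\frac k2\log_2\frac nk+O(k\ln\ln n).$$

3) Under the assumptions of 2), the span of the stored vectors alone contains at least $2^{\,n-O(k\ln n)}$ sign vectors.

Thus, in this range, every set of Walsh vectors produces $2^{(1-o(1))s}$ spurious memories. When $n/k$ exceeds every power of $\ln n$, the second term of the exponent is also independent of the set.

The closest earlier results count sign vectors in the span. When all monomials of degree at most $d$ are omitted, these are the $d$-resilient functions. Following Denisov [6], Canfield *et al.* [3] enumerated them asymptotically for $d$ up to a constant times $t/\ln t$, so that $k=n^{o(1)}$. The local limit theorem of Kuperberg, Lovett, and Peled [14] applies to general symmetric systems, but requires, among other things, that $n$ be at least of order $k^6$. These results are more precise than ours where they apply. Upper bounds of the type in 1), for vectors in the span, appear in [7]. The mean number of stable states for a randomly rotated subspace was calculated by methods of statistical physics in [5]. For a small number of random stored vectors, see [9], [12].

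Like [3] and [14], we start from a Fourier integral. For an arbitrary set of frequencies, the integrand has secondary peaks that we cannot describe. The new step is to impose additional Walsh constraints, found by an extremal argument on lattices. They cost little and make all secondary peaks together negligible.

Section II contains the theorems and their proofs, and Section III some remarks. The Appendix collects the facts about lattices and sampling that we use, including the reverse Minkowski theorem [15]. It should be read before Lemma 2.

## II. Combinatorial Results

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the standard inner product and norm, and $e_i$ for the standard basis vectors. All implied constants are absolute.

Let $U$ be the orthogonal complement of the stored vectors, let $Q$ be the orthogonal projection on $U$, and put $\varepsilon=k/n$. Then
$$W=kI_n-nQ,\qquad Q_{ii}=\varepsilon .$$

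*Lemma 1:* Let $x\in\{1,-1\}^n$. If $|(Qx)_i|<\varepsilon$ for all $i$, then $x$ is stable. If $x$ is stable, then $\|Qx\|_1\le2k$.

*Proof:* We have $x_i(Wx)_i=n(\varepsilon-x_i(Qx)_i)$, which gives the first statement. For stable $x$, the numbers $x_i(Qx)_i$ are at most $\varepsilon$, and their sum is $|Qx|^2\ge0$. Hence their absolute values add up to at most $2\varepsilon n$. □

We begin with the upper bound, which needs only orthogonality.

*Theorem 1:* Let $1\le k<n$. The network that stores any $n-k$ orthogonal sign vectors has at most $2^n(2000k/n)^{k/2}$ stable states.

*Proof:* The unit vectors $f_i=Qe_i/\sqrt\varepsilon$ satisfy $\sum_i\varepsilon f_if_i^T=Q$. Ball's form of the Brascamp–Lieb inequality [1] therefore gives, for every integrable $\varphi\ge0$,
$$\int_U\prod_i\varphi(\langle\theta,f_i\rangle)^{\varepsilon}\,d\theta\le\Big(\int_{\mathbb R}\varphi\Big)^k. \tag{1}$$

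Let $x$ be a uniform sign vector, let $\zeta$ be an independent standard Gaussian vector in $U$, and put $X=Qx+\sqrt\varepsilon\,\zeta$. The mean of $\|\sqrt\varepsilon\,\zeta\|_1$ is at most $k$. By Lemma 1 and Markov's inequality,
$$\Pr(x\text{ is stable})\le2\Pr(\|X\|_1\le4k).$$

The modulus of the characteristic function of $X$ is the integrand in (1) for $\varphi(\xi)=|\cos(\sqrt\varepsilon\,\xi)|^{1/\varepsilon}e^{-\varepsilon\xi^2/2}$. Since $|\cos u|\le e^{-(u-j\pi)^2/2}$ for $|u-j\pi|\le\pi/2$,
$$\int\varphi\le\sqrt{2\pi}\Big(1+2\sum_{j\ge1}e^{-(j-1/2)^2\pi^2/2}\Big)<4 .$$
By Fourier inversion, the density of $X$ is at most $1$.

Next apply (1) with $\varphi(\xi)=e^{-|\xi|/(4\sqrt\varepsilon)}$. The set $\{y\in U:\|y\|_1\le4k\}$ has volume at most
$$e^k\int_Ue^{-\|y\|_1/4}dy\le(8e\sqrt\varepsilon)^k.$$
Finally, $2(8e)^k\le2000^{k/2}$. □

From now on $n=2^t$, the coordinates are indexed by $G=\mathbb F_2^t$, and $\lambda=\ln n$. The Walsh vectors are $\chi_a(i)=(-1)^{a\cdot i}$, $a\in G$. A subspace of $\mathbb R^G$ is invariant under the translations of $G$ exactly when it is spanned by Walsh vectors. Both of our lower bounds come from the next theorem.

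*Theorem 2:* There are absolute constants $C,n_0$ with the following property. Let $n=2^t\ge n_0$, $1\le k\le n/\lambda^6$, and $n^{-1/2}\le\delta\le1$. Let $U$ be spanned by any $k$ Walsh vectors, and let $f_1,\dots,f_n$ be any unit vectors in $U$. Then the number of $x\in\{1,-1\}^n$ with $|\langle f_j,x\rangle|<\delta$ for all $j$ is at least
$$2^n\,\delta^k\,\lambda^{-Ck\gamma},\qquad\text{where }\gamma=1+\frac{\ln(1/\delta)}{\ln(n/k)} .$$

The proof needs three lemmas. Throughout, $n$ is sufficiently large, and
$$\tau=\frac{2\sqrt\lambda}{\delta},\qquad p=\frac{1000k\lambda^2}{n},\qquad\tau_0=\frac{\tau}{\sqrt p},\qquad\Lambda=\frac1{\sqrt p\,\lambda^{7/4}},\qquad\Lambda'=100\sqrt\lambda\,\Lambda .$$
The assumptions give
$$p\le1000\lambda^{-4},\qquad1+\tau_0^2\le n^2,\qquad\Lambda\ge(n/k)^{1/30}\ge e,\qquad p\Lambda'^2=10^4\lambda^{-5/2}. \tag{2}$$

We give $\mathbb R^G$ a second Euclidean norm,
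$$\|x\|^2=|x|^2+\tau_0^2|Qx|^2 ,$$
which is translation invariant. *Determinants and fineness of sublattices of $\mathbb Z^G$, and distances and projections involving their spans, refer to this norm.* The symbols $\perp$ and $\langle\cdot,\cdot\rangle$, and all volumes and integrals, keep their standard meaning. Every sublattice of $\mathbb Z^G$ has determinant at least $1$.

For $S\subseteq G$, let $\mathbb Z^S$ and $\mathbb R^S$ consist of the vectors supported on $S$, and let $x_S$ be the restriction of $x$ to $S$. The principal submatrix of $Q$ on $S$ has rank at most $k$ and trace $k|S|/n$. Hence
$$\det\mathbb Z^S\le\left(1+\tau_0^2|S|/n\right)^{k/2}\le e^{k\lambda}. \tag{3}$$

Let $L_S$ be the largest $2\Lambda$-fine sublattice of $\mathbb Z^S$. We say that $S$ *captures* $i$ if either $i\in S$, or some vector in $\mathbb Z^{S\cup\{i\}}$ has $i$th entry $1$ and lies within distance $2$ of the span of $L_S$. This property is preserved when $S$ is enlarged. A *$p$-sample* is a random subset of $G$ that contains each point independently with probability $p$.

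The next lemma resembles the use of maximal dissociated sets in [4]. As in [13], symmetry turns a statement about an average coordinate into one about every coordinate.

*Lemma 2:* With probability at least $1-2n^{-2}$, a $p$-sample has at most $2pn$ points and captures every point of $G$.

*Proof:* Define
$$h(S)=\min_{L\subseteq\mathbb Z^S}\ln\left(\Lambda^{|S|-\operatorname{rank}L}\det L\right).$$
Then $0\le h(S)\le k\lambda$ by (3). Let $i\notin S$, let $L'$ attain the minimum for $S\cup\{i\}$, and put $L=L'\cap\mathbb Z^S$.

If $L=L'$, then $h(S\cup\{i\})\ge h(S)+\ln\Lambda\ge h(S)+1$. Otherwise $L'=L+\mathbb Zx$ with $x_i\ge1$, and
$$h(S\cup\{i\})=\ln\left(\Lambda^{|S|-\operatorname{rank}L}\det L\right)+\ln\operatorname{dist}(x,\operatorname{span}L).$$
The first term is at least $h(S)$, and the distance is at least $x_i$. So $h$ is nondecreasing.

Suppose that the increment is at most $1/2$. Then $x_i=1$ and the distance is less than $2$. Moreover, $L$ minimizes $\Lambda^{-\operatorname{rank}L}\det L$ up to a factor $2$, so it is $2\Lambda$-fine and lies in $L_S$. Thus $S$ captures $i$.

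Now take $m=\lceil4k\lambda\rceil$ independent uniform points of $G$. At most $2k\lambda$ of them are not captured by their predecessors. So, for some $j<m$, the first $j$ points capture the next one with probability at least $1/2$. By translation invariance, they capture each fixed point with that same probability. Consequently $m\lceil3\log_2n\rceil\le pn/2$ independent points capture all of $G$ with probability at least $1-n^{-2}$.

The set of these points and a $p$-sample are both uniform given their sizes. The size of a $p$-sample lies in $[pn/2,2pn]$ with probability at least $1-n^{-2}$. Monotonicity completes the proof. □

We will use the following notation twice. Suppose that $L\subseteq\mathbb Z^S$, and that for each $i\notin S$ we have $x^{(i)}\in\mathbb Z^{S\cup\{i\}}$ with $i$th entry $1$ and within distance $2$ of the span of $L$. Let $d_i$ be $x^{(i)}$ minus its projection on that span. For $i\in S$ let $d_i=0$. Put
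$$a_i=(e_i-d_i,\ -\tau_0Qd_i)\in\mathbb R^S\oplus U, \tag{4}$$
where the direct sum carries the standard inner product. For indices outside $S$, the Gram matrix of the $d_i$ in the second norm is $I$ plus the Gram matrix of the $a_i$. In particular, $|a_i|\le2$ for all $i$.

The next lemma supplies the additional Walsh constraints.

*Lemma 3:* There are a subspace $E$ spanned by Walsh vectors, of codimension $r$, and a set $A\subseteq G$ with $|A|\le4pn$, such that the lattices $M=E\cap\mathbb Z^G$ and $M_A=M\cap\mathbb Z^A$ satisfy the following.

a) $r\le k\lambda$ and $r=O(k\gamma)$.

b) For each $i\notin A$, some $x^{(i)}\in M\cap\mathbb Z^{A\cup\{i\}}$ has $i$th entry $1$ and lies within distance $2$ of the span of $M_A$.

c) $M_A$ is $\Lambda'$-fine.

d) $|\theta_A|^2\ge(p/2)|\theta|^2$ for all $\theta\in E^\perp+U$.

e) $p^{-r/2}\det M_A\le\delta^{-k}\lambda^{O(k\gamma)}$.

*Proof:* We generate $E$ from so many samples that one of them is redundant. Fineness is then checked on the redundant sample, using its independence from the others.

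*Construction.* Take independent $p$-samples $S_0,\dots,S_n$. To each sample $S$ that captures all points, attach vectors $x^{(i)},d_i,a_i$ as in (4), with $L=L_S$ and by a rule depending only on $S$. Also put
$$B=p\sum_{i\in G}a_ia_i^T+400\lambda I .$$
By Lemmas 2 and 6 and a union bound, we can fix the samples with two properties. First, they all satisfy the conclusion of Lemma 2. Second, the vectors attached to any one sample satisfy
$$\sum_{i\in J}a_ia_i^T\preceq2B \tag{5}$$
for every set $J=(S'+b)\cup\{j\}$, where $S'$ is another sample and $b,j\in G$. Here Lemma 6 is applied to $S'+b$, and the term $400\lambda I$ absorbs the extra point $j$.

Let $E_l$ be the span of all $2\Lambda$-fine sublattices of all the lattices $\mathbb Z^{(S_l+b)\cup\{j\}}$, and let $E=E_0+\dots+E_n$. This space is translation invariant, so it is spanned by Walsh vectors. Among $n+1$ subspaces of $\mathbb R^n$, one lies in the sum of the others. Let $S$ be the corresponding sample, use the vectors attached to it, and put
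$$M_0=L_S+\sum_{i\notin S}\mathbb Zx^{(i)},\qquad r_0=|S|-\operatorname{rank}L_S .$$
Each $L_S+\mathbb Zx^{(i)}$ is $2\Lambda$-fine by Lemma 5. So $M_0\subseteq M$, and $r\le r_0$. The minimizing property of $L_S$ and (3) give
$$(2\Lambda)^{r_0}\det L_S\le\det\mathbb Z^S\le\min\left\{e^{k\lambda},\,(1+2\tau^2)^{k/2}\right\}. \tag{6}$$
With (2), this shows that $r_0\le k\lambda$ and $r_0=O(k\gamma)$, which proves a).

The space $E^\perp+U$ is spanned by at most $2k\lambda$ Walsh vectors. The standard projection of each $e_i$ on it therefore has squared length at most $2k\lambda/n=p/(500\lambda)$. By two applications of Lemma 6, there is a set $R$ with $|R|\le2pn$ that satisfies d) in place of $A$ and also
$$B\preceq2\Big(\sum_{i\in R}a_ia_i^T+400\lambda I\Big). \tag{7}$$
Take $A=S\cup R$. Then b) and d) hold.

*Proof of c).* The lattice
$$M_1=M_0\cap\mathbb Z^A=L_S+\sum_{i\in A\setminus S}\mathbb Zx^{(i)}$$
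is $2\Lambda$-fine by Lemma 5. Let $\Pi$ be the projection along the span of $M_0$ onto the orthogonal complement of $M_1$ in $(\mathbb R^A,\|\cdot\|)$. Since $M=M_A+M_0$, the lattice $\Pi M$ is the projection of $M_A$ orthogonally to $M_1$.

Let $x$ be supported on a set $J$ as in (5). By (5) and (7), we can write
$$\sum_ix_ia_i=\sum_ic_ia_i+20\sqrt\lambda\,\eta,\qquad c\in\mathbb R^R,\quad|c|^2+|\eta|^2\le4|x|^2 .$$
(If $XX^T\preceq4X'X'^T$, then $Xx=X'x'$ for some $x'$ with $|x'|\le2|x|$.) Put $\tilde x=x-\sum_i(x_i-c_i)d_i$. Then $\Pi\tilde x=\Pi x$, and (4) gives
$$(\tilde x,\tau_0Q\tilde x)=(c,\tau_0Qx)+\sum_i(x_i-c_i)a_i .$$
Hence $\tilde x\in\mathbb R^A$, and
$$\|\Pi x\|\le\|\tilde x\|\le2\|x\|+40\sqrt\lambda\,|x|\le50\sqrt\lambda\,\|x\| .$$

Because $S$ is redundant, $E$ is spanned by $2\Lambda$-fine lattices supported on such sets $J$. Their images under $\Pi$ are $\Lambda'$-fine and generate a sublattice of finite index in $\Pi M$. By Lemma 5, $\Pi M$ is $\Lambda'$-fine, and then so is $M_A$.

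*Proof of e).* For $i\notin S$, the vector $a_i$ is orthogonal to $(y,\tau_0Qy)$ for all $y\in L_S$. So these vectors span a space of dimension at most $r_0+k$. The Gram identity after (4) and the arithmetic–geometric mean inequality give
$$\det M_1\le\Big(1+\frac{4|R|}{r_0+k}\Big)^{(r_0+k)/2}\det L_S\le\lambda^{O(k\gamma)}\det L_S .$$
By c), $\det M_A\le\Lambda'^{\,r_0-r}\det M_1$. Both $\Lambda'$ and $p^{-1/2}$ are at most $\lambda^2\Lambda$. Therefore
$$p^{-r/2}\det M_A\le\lambda^{O(k\gamma)}\Lambda^{r_0}\det L_S,$$
and e) follows from (6). □

Fix $E$ and $A$ as in Lemma 3, and put $Y=E^\perp$ and $\Gamma=Y\cap\mathbb Z^G$. For $u\in\mathbb R^G$ and $v\in U$, define
$$g(u,v)=e^{-\pi^2|v|^2/2}\prod_i\cos\pi u_i$$
if all $|u_i|<1/2$, and $g(u,v)=0$ otherwise. For $z\in\mathbb Z^G$, let
$$g_z(w,v)=g(w+\tau v-z,\ v),\qquad F(z)=\int_{Y\times U}g_z .$$
The number $F(z)$ depends only on the class of $z$ modulo $\Gamma$. The zero class will be the main term of our Fourier integral.

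*Lemma 4:* The sum of $F(z)$ over the nonzero classes of $\mathbb Z^G/\Gamma$ is at most $F(0)/2$.

*Proof:* We first compare each class with the main term. Let $g^*(z)=\max g_z$. From
$$\cos(\alpha+\beta)\cos(\alpha-\beta)=\cos^2\alpha-\sin^2\beta\le\cos^2\alpha\cos^2\beta$$
and the parallelogram law, we get for $P,P'\in Y\times U$
$$\sqrt{g_z(P)g_{-z}(P')}\le g_z\Big(\frac{P-P'}2\Big)\,g_0\Big(\frac{P+P'}2\Big)\le g^*(z)\,g_0\Big(\frac{P+P'}2\Big).$$
The Prékopa–Leindler inequality [8] says that nonnegative integrable functions with $h_0((P+P')/2)^2\ge h_1(P)h_2(P')$ satisfy $(\int h_0)^2\ge\int h_1\int h_2$. Since $F(-z)=F(z)$, it gives
$$F(z)\le g^*(z)F(0).$$
It remains to sum $g^*(z)$ over the nonzero classes, and we may ignore those with $g^*(z)=0$.

For a maximizer $(w,v)$ of $g_z$, put $u=w+\tau v-z$ and $\psi=|u|^2+|v|^2$. Then $g^*(z)\le e^{-\pi^2\psi/2}$. Call the class *light* if it has a maximizer with $|u_A|^2\le4p|u|^2$, and fix such a maximizer. Translations permute the classes and preserve $g^*$. Averaging over translations shows that every class has a light translate. Thus the full sum is at most $n$ times the sum over nonzero light classes.

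For a light class, define
$$\ell(x)=\langle\tau v-u,x\rangle,\qquad\omega=(-u_A,\sqrt p\,v).$$
Then $|\omega|^2\le4p\psi$. On $M$ we have $\ell(x)=\langle z,x\rangle$. So $\ell$ is integer valued on $M$, and its restriction to $M$ determines the class. For $x\in\mathbb R^A$ we have $\ell(x)=\langle\omega,(x,\tau_0Qx)\rangle$. Hence the restriction $\ell_A$ of $\ell$ to $M_A$ is a vector of the dual lattice, of length at most $|\omega|$.

Now define $d_i$ and $a_i$ by (4), using $A$, $M_A$, and the vectors of Lemma 3b). Direct substitution gives $\ell(d_i)=-u_i-\langle\omega,a_i\rangle$ for $i\notin A$. Thus
$$\ell(x^{(i)})=\ell(x^{(i)}-d_i)-\langle\omega,a_i\rangle-u_i . \tag{8}$$
The left side is an integer, and the first term on the right is determined by $\ell_A$. Since $M_A$ and the $x^{(i)}$ generate $M$, the class is determined by $\ell_A$ and the integers (8).

If $|\omega|<1/\Lambda'$, then $\ell_A=0$ by Theorem 5. Each integer (8) then has absolute value less than $2/\Lambda'+1/2<1$, so the class is zero. Every nonzero light class therefore has
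$$\psi\ge1/(4p\Lambda'^2)\ge\lambda^2 .$$

We count the light classes with $j-1<\psi\le j$, where $j$ is an integer, in three steps.

First, by Theorem 5 and (2), the number of choices of $\ell_A$ is at most
$$\tfrac32\exp\left(O(\lambda^2p\Lambda'^2j)\right)\le2e^{j/10}.$$

Second, we approximate $\omega$ by the perceptron procedure. Start with $\omega'=0$. While $|\langle\omega-\omega',a_i\rangle|>1/20$ for some $i$, add $\pm a_i/80$ to $\omega'$, with the sign of this inner product. Each step lowers $|\omega-\omega'|^2$ by at least $1/1600$, so there are at most $6400pj$ steps. The number of possible final vectors $\omega'$ is at most $(2n+1)^{6400pj}\le e^{j/10}$.

Third, fix $\ell_A$ and $\omega'$. This fixes $\beta_i=\ell(x^{(i)}-d_i)-\langle\omega',a_i\rangle$. By (8), the integer $\ell(x^{(i)})$ is within $1/20$ of $\beta_i-u_i$, and so at distance less than $0.55$ from $\beta_i$. There are at most two such integers. If there are two, both are at distance more than $0.45$ from $\beta_i$, which forces $|u_i|>0.4$. That happens for at most $6.25j$ indices. So at most $2^{6.25j}$ classes remain.

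The sum of $g^*$ over all nonzero classes is therefore at most
$$n\sum_{j\ge\lambda^2}2e^{j/5}\,2^{6.25j}\,e^{-\pi^2(j-1)/2}\le300\,n\sum_{j\ge\lambda^2}e^{-0.4j}\le\frac12 .\qquad\square$$

*Proof of Theorem 2:* For $y\in U$, put
$$Z(y)=2^{-n}\sum_{x\in\{1,-1\}^n\cap E}e^{-\tau^2|Qx-y|^2/2}.$$

*The Fourier integral.* Since $r<n$, the space $E$ contains a Walsh vector $V$. For a sign vector $x$ and $w\in Y$,
$$e^{\mathrm i\pi\langle w,x\rangle}=e^{2\pi\mathrm i\langle w,(x-V)/2\rangle}.$$
This is a character of the torus $Y/\Gamma$, and it is trivial exactly when $x\in E$. Let $\nu$ be the volume of this torus, and let $\kappa=(\pi/2)^{k/2}/\nu$. Writing the Gaussian as a Fourier transform and averaging over $x$, we obtain
$$Z(y)=\kappa\int_{Y/\Gamma}\int_Ue^{-\mathrm i\pi\tau\langle v,y\rangle}\,e^{-\pi^2|v|^2/2}\prod_i\cos\pi(w+\tau v)_i\ dv\,dw .$$

Split the integral according to the integer vector $z$ nearest to $w+\tau v$. The product of cosines then has sign $(-1)^{\sum z_i}$. This sign depends only on the class of $z$, because the vectors of $\Gamma$ are orthogonal to $V$ and so have even coordinate sum. Hence $Z(0)=\kappa\sum\pm F(z)$, with a plus sign at $z=0$, and $Z(y)\le\kappa\sum F(z)$. By Lemma 4,
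$$Z(0)\ge\kappa F(0)/2,\qquad Z(y)\le3Z(0)\quad\text{for all }y\in U. \tag{9}$$

*The main term.* Let $\Delta$ be the determinant of the quadratic form $q(w,v)=|w+\tau v|^2+|v|^2$ on $Y\oplus U$. Where all coordinates of $w+\tau v$ have absolute value at most $1/4$, we have $g_0\ge e^{-2\pi q}$.

The space $Y+U$ is spanned by at most $r+k$ Walsh vectors, so the square of each coordinate of $w+\tau v$ is at most $q\,(r+k)/n$. Under the Gaussian law with density proportional to $e^{-2\pi q}$, each coordinate thus has variance at most $(r+k)/(4\pi n)\le\lambda^{-5}$. The region above therefore has probability at least $1/2$, and
$$F(0)\ge\tfrac12\,2^{-(r+k)/2}\Delta^{-1/2}. \tag{10}$$

To bound $\nu\sqrt\Delta$, let $D$ be the lattice generated by an orthonormal basis of $U$, and consider
$$\mathcal L=\{(x,\tau_0Qx+v):x\in\mathbb Z^A,\ v\in D\}\subseteq\mathbb R^A\oplus U .$$
In the standard inner product, this lattice has determinant $1$ and contains an isometric copy of $M_A$ as a primitive sublattice. Its dual is
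$$\mathcal L^*=\{((z-\tau_0v)_A,v):z\in\mathbb Z^A,\ v\in D\}.$$
So $\det M_A$ equals the determinant of the part of $\mathcal L^*$ orthogonal to that copy, which is given by $z\perp M_A$. Lemma 3b) gives $\mathbb Z^A/M_A\cong\mathbb Z^G/M$, so these $z$ correspond bijectively, by restriction, to the vectors of $\Gamma$. It follows that
$$\det M_A=\nu\sqrt{\Delta_A},$$
where $\Delta_A$ is the determinant of the form $|(w+\tau_0v)_A|^2+|v|^2$ on $Y\oplus U$. By Lemma 3d), this form is at least $q(\sqrt p\,w,v)/2$. Thus $\Delta_A\ge2^{-(r+k)}p^r\Delta$. Combining this with (9), (10), and Lemma 3a) and e), we get
$$Z(0)\ge2^{-(r+k)-2}\,\frac{p^{r/2}}{\det M_A}\ge\delta^k\lambda^{-O(k\gamma)} . \tag{11}$$

*From weights to a count.* Choose $x\in\{1,-1\}^n\cap E$ with probability proportional to $e^{-\tau^2|Qx|^2/2}$. For a unit vector $f\in U$, (9) gives
$$\mathbb E\,e^{\tau^2\delta\langle f,x\rangle}=e^{\tau^2\delta^2/2}\,\frac{Z(\delta f)}{Z(0)}\le3e^{\tau^2\delta^2/2}.$$
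Hence $\Pr(|\langle f,x\rangle|\ge\delta)\le6e^{-\tau^2\delta^2/2}=6n^{-2}$. All $n$ required inequalities therefore hold with probability at least $1/2$. Every weight $e^{-\tau^2|Qx|^2/2}$ is at most $1$, so at least $2^{n-1}Z(0)$ sign vectors satisfy them. Now apply (11). □

We can now count the stable states.

*Theorem 3:* Let $n=2^t\ge n_0$ and $1\le k\le n/(\ln n)^6$. For any $n-k$ stored Walsh vectors, the number $N$ of stable states satisfies
$$2^n\Big(\frac kn\Big)^{k/2}(\ln n)^{-2Ck}\ \le\ N\ \le\ 2^n\Big(\frac{2000k}n\Big)^{k/2}.$$

*Proof:* Apply Theorem 2 with $f_i=Qe_i/\sqrt\varepsilon$ and $\delta=\sqrt\varepsilon$, so that $\gamma=3/2$. The inequalities become $|(Qx)_i|<\varepsilon$, which imply stability by Lemma 1. The upper bound is Theorem 1. □

A smaller $\delta$ forces $x$ into the span of the stored vectors. This extends the estimates in [2] for high-frequency Boolean functions to an arbitrary set of forbidden frequencies.

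*Theorem 4:* Let $n=2^t\ge n_0$, and let $K$ be any set of $k$ monomials in $t$ Boolean variables, with $1\le k\le n/(\ln n)^6$. The number $N_K$ of Boolean functions whose coefficients on $K$ all vanish satisfies
$$2^n\,n^{-k/2-2Ck\ln\ln n/\ln(n/k)}\ \le\ N_K\ \le\ 2^n\Big(\frac{2000k}n\Big)^{k/2}.$$
In particular, $N_K\ge2^{\,n-O(k\ln n)}$.

*Proof:* Apply Theorem 2 to the vectors $\chi_a/\sqrt n$, $a\in K$, listed with repetitions, and $\delta=n^{-1/2}$. Here $\gamma\le2\ln n/\ln(n/k)$. The integers $\langle\chi_a,x\rangle$ then have absolute value less than $1$, so they vanish. For the upper bound, every function counted is stable when the Walsh vectors outside $K$ are stored, and Theorem 1 applies. □

## III. Conclusion

For large $n$ and $1\le k\le n/(\ln n)^6$, the number of stable states created by $n-k$ Walsh vectors is determined by $n$ and $k$, up to a factor $(\ln n)^{O(k)}$. We close with three remarks.

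*1) Stable states outside the span:* It is noted in [2] that for $k\le3$ every stable state lies in the span. For larger $k$ almost none need do so. Omit the monomials of degree at most $d$, with $d$ fixed. By [3, Corollary 1.1], the span contains $O(2^{n+dk}n^{-k/2})$ sign vectors. Since $k$ has order $t^d$, Theorem 3 shows that these form a vanishing fraction of the stable states if $d$ is a sufficiently large constant.

*2) Few stored vectors:* Storing the $k$ omitted Walsh vectors instead replaces $W$ by $-W$. Our proofs then count the states $x$ that a simultaneous update of all nodes sends to $-x$ and back. So, for $n\ge n_0$, any $s$ Walsh vectors with $1\le s\le n/(\ln n)^6$ create $2^n(s/n)^{s/2}(\ln n)^{O(s)}$ such cycles in parallel mode.

*3) What remains open:* We have not proved the lower bound for arbitrary orthogonal vectors, nor for $k$ proportional to $n$. Symmetry and a constant diagonal of $Q$ do not suffice for Theorem 2. If $U$ is spanned by the indicators of $k$ disjoint blocks of odd size $n/k$, then no sign vector has any $|(Qx)_i|<k/n$. In our proof, the Walsh vector $V\in E$ excludes this obstruction.

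## Appendix
## Fine Lattices and Sampling

A lattice is a discrete subgroup of a Euclidean space. Its determinant is its covolume in its own span, with $\det\{0\}=1$. A sublattice $L'\subseteq L$ is *primitive* if $L'=L\cap\operatorname{span}L'$. In that case, the projection of $L$ orthogonally to $L'$ has determinant $\det L/\det L'$. Its dual is the part of the dual of $L$ that is orthogonal to $L'$.

*Definition:* A lattice $L$ is *$\rho$-fine* if every sublattice $L'$ satisfies
$$\det L\le\rho^{\operatorname{rank}L-\operatorname{rank}L'}\det L'.$$

For example, $\mathbb Zx$ is $\rho$-fine if $x$ has length at most $\rho$. The next lemma belongs to the theory of the canonical filtration of Stuhler and Grayson [10].

*Lemma 5:*

1) Every lattice $L$ has a largest $\rho$-fine sublattice $L^\circ$, and it minimizes $\rho^{-\operatorname{rank}L'}\det L'$ over $L'\subseteq L$. In particular, a sum of $\rho$-fine sublattices is $\rho$-fine.

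2) If $L'\subseteq L$ and the projection of $L$ orthogonally to $L'$ are both $\rho$-fine, then so is $L$. This includes the case of finite index.

3) If a lattice is the image of a $\rho$-fine lattice under a linear map of norm at most $c$, then it is $c\rho$-fine.

*Proof:* Put $\phi(L')=\rho^{-\operatorname{rank}L'}\det L'$. The standard inequality
$$\det(L_1+L_2)\det(L_1\cap L_2)\le\det L_1\det L_2$$
also holds for $\phi$. So sums of minimizers are minimizers, and there is a largest minimizer $L^\circ$. It is primitive and $\rho$-fine. If $L'$ is $\rho$-fine, then $\phi(L')\le\phi(L'\cap L^\circ)$. Hence $\phi(L'+L^\circ)\le\phi(L^\circ)$, and $L'\subseteq L^\circ$. This proves 1).

For 2), $L^\circ$ contains $L\cap\operatorname{span}L'$. Projecting orthogonally to $L'$ therefore preserves the ratio $\phi(L)/\phi(L^\circ)$, which is at most $1$ by hypothesis. So $L=L^\circ$.

For 3), it suffices to test a primitive sublattice of the image, say of corank $j$. Its preimage is primitive of corank $j$. The induced map between the two projected lattices is a bijection of norm at most $c$, so it multiplies the determinant by at most $c^j$. □

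*Theorem 5 (Regev and Stephens-Davidowitz):* Let $L$ be $\rho$-fine of rank at most $n$, where $n\ge2$. Every nonzero vector of its dual has length at least $1/\rho$. The number of dual vectors of length at most $\sigma$ is at most $\frac32\exp(O(\rho^2\sigma^2\ln^2n))$.

*Proof:* By duality, every rank $j$ sublattice of the dual has determinant at least $\rho^{-j}$. The case $j=1$ is the first statement. The reverse Minkowski theorem [15] states that a lattice of rank $m\ge1$, all of whose sublattices have determinant at least $1$, satisfies
$$\sum_y\exp\left(-100\pi(\log m+2)^2|y|^2\right)\le\frac32 .$$
Apply it to the dual scaled by $\rho$. □

*Lemma 6:* Let $a_i$, $i\in G$, be vectors in a space of dimension at most $2n$, and let $\beta\ge0$. Suppose that $B=p\sum_ia_ia_i^T+\beta I$ is positive definite and that $a_ia_i^T\preceq B/(100\ln n)$ for all $i$. Then, with probability at least $1-n^{-10}$, a $p$-sample $R$ satisfies
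$$\frac12B\preceq\sum_{i\in R}a_ia_i^T+\beta I\preceq2B .$$

*Proof:* Consider a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $\mu$, whose mean is $I$. By the matrix Chernoff bound [16, Theorem 1.1], it has an eigenvalue outside $[1/2,2]$ with probability at most $2me^{-1/(7\mu)}$. Conjugate by $B^{-1/2}$, split the term $\beta I$ into small deterministic summands, and take $\mu=1/(100\ln n)$. □
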